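# Half-Order Quantized Compressive Sampling: Reproducing Distributed SGD on Convex Problems at a Dimension-Free Bit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing stochastic gradients (SG) usually changes the learning algorithm: the step-size has to shrink, the updates become stale, or every worker has to store a model-sized residual. We ask how many bits are needed to leave SGD essentially unchanged. Consider $T$ iterations with step-size $\mu$ on a convex objective whose Hessian is everywhere dominated by a matrix of trace $\Lambda$, under standard second-moment and co-coercivity conditions with constant $L\le 1/\mu$. We propose *Half-Order QCS*, which places a fixed linear filter before and after quantized compressive sampling. With $O(1+\mu\Lambda\log^2T/\eta)$ integers per worker and iteration, for any number of parameters, it follows the uncompressed run on the same mini-batches. Precisely, the expected time-averaged symmetrized Bregman divergence between the runs is at most $\eta$ times the usual error bound of SGD.

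For workers with i.i.d. data, each integer costs $O(1)$ bits on average. In high dimension we prove a matching lower bound of $\Omega(\mu\Lambda\log^2T/\eta)$ bits for all unbiased protocols, and $\Omega(\mu\Lambda/\eta)$ for arbitrary protocols when $\eta$ is small. Finally, for such workers, constant $\eta$ and the standard step-size, $\tilde O(T+\mu T\Lambda)$ bits of worker memory suffice. In high dimension, memory plus message length must be $\Omega(\mu T\Lambda)$ merely to match the error rate of SGD.

## 1 Introduction

Exchanging gradients is a main cost of distributed training, and it grows with the number $n$ of parameters. Ideally, compression could be switched on without touching anything else: the same step-size and mini-batches would produce nearly the same predictions at the same iterations. Abdi and Fekri (2020) pursued this goal with Quantized Compressive Sampling (QCS), which sends $k$ dithered random measurements of the SG, and with a weighted error feedback that limits variance and staleness. Their variance factor is at least $n/k-1$, and their residual bound is quadratic in that factor. Hence $k$ must still be proportional to $n$ for a fixed guarantee. Three lines of work bear on this limitation.

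**Error feedback and momentum-** Error feedback moves the effect of compression to lower-order terms (Karimireddy et al. 2019), but its analysis for $L$-smooth objectives restricts the step-size to $O(k/(nL))$ (Stich and Karimireddy 2020). Li et al. (2023) compress the residual to save memory. Iosub and Levy (2026) dispense with the residual and compress a momentum estimator. These bounds still contain the ratio $n/k$.

**Sketching-** The error of a random projection is nearly isotropic, so its effect on the loss is governed by the trace of the Hessian. Yue et al. (2023) use this for gradient descent with exact gradients, and Shrivastava et al. (2024) for overparameterized networks. We borrow this observation. Acharya et al. (2019) obtain nearly dimension-free communication for linear models by passing the model from machine to machine, which gives up parallelism.

**Correlated noise-** Private optimization uses factorizations of the prefix-sum matrix to keep noise from accumulating (Koloskova et al. 2023), sometimes together with sparsification (Chen et al. 2024). We borrow the square-root factorization (Fichtenberger, Henzinger, and Upadhyay 2023) and the idea of approximating it with a few buffers (Dvijotham et al. 2024). Filtering around a quantizer is also classical in waveform coding (Jayant and Noll 1984). The difficulty here is that compression noise, unlike privacy noise, is proportional to the *filtered* signal. In the worst case this cancels the benefit of the factorization.

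**Our Contribution** We show that this worst case does not arise for SGD on a convex function. Under any monotone filter, its gradients obey essentially the energy bound of an uncorrelated sequence (Lemma 3). Combining this fact with converse bounds gives three results.

- For convex objectives with Hessian dominated by a matrix of trace $\Lambda$, and with co-coercive SGs, about $\mu\Lambda\log^2T/\eta$ measurements per iteration reproduce SGD with relative distortion $\eta$ (Theorem 4). Every step-size $\mu<2/L$ is covered, with a constant depending on $2-\mu L$. The convergence rate is also preserved for nonsmooth convex objectives with a quadratic majorant at the minimizer.
- For workers with i.i.d. data and large $n$, this bit rate is optimal among unbiased protocols, *including the factor* $\log^2T$ (Theorem 5 and Corollary 6).
- In the same setting, worker memory can be made independent of $n$, and we determine the necessary amount up to logarithms at the standard step-size (Theorem 7). Stateless workers need about $T$ times more bits, up to logarithms.

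All proofs are in the supplementary document that follows the references.

### Notations

Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\|\boldsymbol v\|_{\boldsymbol A}^2=\boldsymbol v^{\mathsf T}\boldsymbol A\boldsymbol v$. The nearest integer to $x$ is $\lfloor x\rceil$. Logarithms are natural, and $\log_+x=\max(\log x,0)$. There are $n$ parameters, $P$ workers, $T\ge4$ iterations and $k$ measurements per iteration. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and $\tilde O$ hides powers of $\log T$.

## 2 Problem Statement and Motivation

The workers minimize $f:\mathbb R^n\to\mathbb R$. At iteration $t=0,\dots,T-1$, worker $p$ draws a mini-batch, which defines its SG map $\boldsymbol g_{p,t}(\cdot)$. Mini-batches are independent across iterations and independent of a shared random seed. The average $\boldsymbol g_t=\frac1P\sum_p\boldsymbol g_{p,t}$ satisfies $\mathbb E\,\boldsymbol g_t(\boldsymbol w)=\nabla f(\boldsymbol w)$, where $\nabla f$ is a fixed choice of subgradient if $f$ is not differentiable. The workers are *homogeneous* if their mini-batches are also i.i.d. across $p$. The baseline is uncompressed SGD,

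$$\boldsymbol y_{t+1}=\boldsymbol y_t-\mu\,\boldsymbol g_t(\boldsymbol y_t),\qquad \boldsymbol y_0=\boldsymbol w_0. \tag{1}$$

In a *protocol*, the workers send prefix-free binary messages, and the models $\boldsymbol w_0,\dots,\boldsymbol w_{T-1}$ are functions of the messages and the seed. Its *rate* $b$ is the expected total number of bits sent by the workers, divided by $PT$. We compare it with the baseline on the same mini-batches through the *distortion*

$$\mathcal D=\frac1T\sum_{t<T}\mathbb E\big\langle\nabla f(\boldsymbol w_t)-\nabla f(\boldsymbol y_t),\ \boldsymbol w_t-\boldsymbol y_t\big\rangle. \tag{2}$$

For least squares, this is the mean squared difference between the predictions of the two runs. For logistic regression, it is the symmetrized KL divergence between their predicted label distributions.

A protocol is *unbiased* if $\mathbb E[\boldsymbol w_t\mid\text{all mini-batches}]=\boldsymbol y_t$ for all $t$ whenever the SG maps are affine. This expresses the absence of staleness. It holds for QSGD (Alistarh et al. 2017) and for Unbiased-QCS with or without weighted error feedback.

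The usual designs face two obstacles when $k\ll n$.

- Without feedback, every compression error is added to the model permanently. In weakly curved directions, $T$ such errors accumulate.
- With feedback, the error is compressed again. Its norm is about $\sqrt{n/k}$ times that of the input, which brings $n$ into the bounds.

**Example (Linear Regression).** Consider least squares with centered Gaussian features of covariance $\boldsymbol\Sigma$, independent centered label noise of variance $\sigma^2$, and total batch-size $m$. The Gaussian fourth-moment formula shows that the assumptions of Section 5 hold with

$$\Lambda=\operatorname{tr}\boldsymbol\Sigma,\qquad L=(1+\tfrac1m)\lambda_{\max}(\boldsymbol\Sigma)+\tfrac{\Lambda}{m},\qquad B=\tfrac{\sigma^2\Lambda}{m}.$$

For $\mu\le1/L$ we have $\mu\Lambda\le m$. Theorem 4 therefore reproduces the baseline with $O(m\log^2T/\eta)$ bits per worker and iteration, whatever the number of features.

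## 3 Quantized Compressive Sampling with Isotropic Error

We use the compressor of Abdi and Fekri (2020) with random rows and a fixed quantization step. Pad vectors with zeros so that their length is a power of two, and let

$$\boldsymbol\Phi=\tfrac1{\sqrt k}\,\boldsymbol H\operatorname{diag}(\boldsymbol r). \tag{3}$$

Here $\boldsymbol r$ is a Rademacher vector, and the $k$ rows of $\boldsymbol H$ are drawn independently and uniformly from the rows of a Hadamard matrix. All workers use the same $\boldsymbol\Phi$. Worker $p$ holds a vector $\boldsymbol z_p$ and has its own dither $\boldsymbol u_p\sim\mathcal U(-\frac12,\frac12)^k$, generated from the seed. The messages and the estimate of $\boldsymbol z=\frac1P\sum_p\boldsymbol z_p$ are

$$\boldsymbol q_p=\lfloor\boldsymbol\Phi\boldsymbol z_p/\varsigma+\boldsymbol u_p\rceil,\qquad \widehat{\boldsymbol z}=\frac{\varsigma}{P}\,\boldsymbol\Phi^{\mathsf T}\sum_p(\boldsymbol q_p-\boldsymbol u_p). \tag{4}$$

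Only the sum of the integer messages is needed, so they can be aggregated by all-reduce.

**Lemma 1.** *For fixed inputs, the error $\boldsymbol e=\widehat{\boldsymbol z}-\boldsymbol z$ satisfies*

$$\mathbb E\,\boldsymbol e=\boldsymbol 0,\qquad \mathbb E\,\boldsymbol e\boldsymbol e^{\mathsf T}\preceq\Big(\frac{2\|\boldsymbol z\|^2}{k}+\frac{\varsigma^2}{12P}\Big)\boldsymbol I. \tag{5}$$

The total variance grows with $n$, but the variance in each direction does not.

## 4 Half-Order Filtering

A *monotone filter* is a sequence $c_0\ge c_1\ge\dots\ge c_{T-1}\ge0$ with $c_0>0$. Its companion $d$ and its cost $\kappa$ are defined by

$$\sum_{i=0}^hc_id_{h-i}=1\quad(0\le h<T),\qquad \kappa=\|c\|^2\|d\|^2. \tag{6}$$

Thus applying $c$ and then $d$ computes a running sum. We compress between the two filters.

> **Algorithm 1** Filtered QCS
>
> For $t=0,\dots,T-1$:
> 1. Worker $p$ computes $\boldsymbol g_{p,t}=\boldsymbol g_{p,t}(\boldsymbol w_t)$ and $\boldsymbol z_{p,t}=\sum_{s\le t}c_{t-s}\,\boldsymbol g_{p,s}$.
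> 2. The average $\boldsymbol z_t$ is estimated by $\widehat{\boldsymbol z}_t$ via (4), with a fresh $\boldsymbol\Phi_t$ and fresh dithers.
> 3. The model becomes $\boldsymbol w_{t+1}=\boldsymbol w_0-\mu\sum_{s\le t}d_{t-s}\,\widehat{\boldsymbol z}_s$.

Write $\boldsymbol g_t=\boldsymbol g_t(\boldsymbol w_t)$ and $\boldsymbol e_t=\widehat{\boldsymbol z}_t-\boldsymbol z_t$. By (6),

$$\boldsymbol w_t=\boldsymbol x_t+\boldsymbol\rho_t,\qquad \boldsymbol x_t=\boldsymbol w_0-\mu\sum_{s<t}\boldsymbol g_s,\qquad \boldsymbol\rho_t=-\mu\sum_{s<t}d_{t-1-s}\,\boldsymbol e_s. \tag{7}$$

Each gradient is applied in full immediately, while each error fades according to $d$. The choice $c=(1,0,\dots,0)$ is plain QCS and has $\kappa=T$.

**Lemma 2.** *Both of the following filters are monotone and have $\kappa=O(\log^2T)$:*

- *(a) $c_h=\binom{2h}{h}4^{-h}$, for which $d=c$;*
- *(b) $c_h=\sum_{j=0}^{K}\sqrt{\beta_j}\,(1-\beta_j)^h$, where $\beta_j=4^{-j}$, $K=\lfloor\log_4T\rfloor$ and $0^0=1$.*

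We call Algorithm 1 with either filter *Half-Order QCS*, since (a) is fractional summation of order one half.

*Remark 1.* Filter (b) is a bank of $K$ momentum buffers. Step 3 is equivalent to $\boldsymbol w_{t+1}=\boldsymbol w_t-\mu\widehat{\boldsymbol g}_t$, where $\sum_{s\le t}c_{t-s}\widehat{\boldsymbol g}_s=\widehat{\boldsymbol z}_t$, and this is solved recursively with $K$ more buffers. Filtering and sketching then cost $O(n\log(nT)+k)$ operations per iteration.

*Remark 2.* Weighted error feedback also produces a residual of the form (7), with $d_h=(1-\beta)^h$. Here the forgetting follows a power law, and the error never re-enters the compressor directly.

## 5 Convergence Analysis

Let $\boldsymbol w^*$ be a minimizer of $f$, let $f^*=f(\boldsymbol w^*)$, and let $R\ge\|\boldsymbol w_0-\boldsymbol w^*\|$. Put $\Psi(\boldsymbol w)=\langle\nabla f(\boldsymbol w),\boldsymbol w-\boldsymbol w^*\rangle$. For convex $f$, we have $0\le f-f^*\le\Psi$.

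**Assumption 1.** *The function $f$ is convex, and there are $B>0$ and $L\ge0$ such that for all $\boldsymbol w$,*

$$\mathbb E\|\boldsymbol g_t(\boldsymbol w)\|^2\le B+L\Psi(\boldsymbol w). \tag{8}$$

**Assumption 2.** *There are $\delta\ge0$ and $\boldsymbol A\succeq0$ with $\operatorname{tr}\boldsymbol A\le\Lambda$ such that for all $\boldsymbol v$,*

$$f(\boldsymbol w^*+\boldsymbol v)-f^*\le\delta+\tfrac12\|\boldsymbol v\|_{\boldsymbol A}^2. \tag{9}$$

To compare trajectories we use a stronger condition, under which we take $\delta=0$.

**Assumption 3.** *The function $f$ is $C^2$, there is $\boldsymbol A$ with $\operatorname{tr}\boldsymbol A\le\Lambda$ and $\nabla^2f\preceq\boldsymbol A$ everywhere, and for all $\boldsymbol w,\boldsymbol y$,*

$$\mathbb E\|\boldsymbol g_t(\boldsymbol w)-\boldsymbol g_t(\boldsymbol y)\|^2\le L\langle\nabla f(\boldsymbol w)-\nabla f(\boldsymbol y),\boldsymbol w-\boldsymbol y\rangle. \tag{10}$$

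Condition (10) holds when the mini-batch losses are convex and $L$-smooth. The algorithm does not need to know $\boldsymbol A$. For a step-size with $\mu L<2$, define

$$\theta=2-\mu L,\qquad \varepsilon=\delta+\frac1\theta\Big(\frac{R^2}{\mu T}+\mu B\Big). \tag{11}$$

The usual analysis of the baseline gives $\frac1T\sum_t\mathbb Ef(\boldsymbol y_t)-f^*\le\varepsilon-\delta$.

For an arbitrary bounded sequence, the filters of Lemma 2 can amplify energy by a factor of order $T$. The next lemma shows that for the gradients of a convex function, the relevant factor is only $\|c\|^2=O(\log T)$.

**Lemma 3.** *Under Assumptions 1 and 2, run Algorithm 1 with any monotone filter and $\mu L<2$. Let $N=\sum_{t<T}\mathbb E\|\boldsymbol\rho_t\|_{\boldsymbol A}^2$ and $\nu=8N/(\theta^2T\varepsilon)$. Then*

$$\frac1T\sum_{t<T}\mathbb E[\delta+\Psi(\boldsymbol w_t)]\le(1+\sqrt\nu)^2\varepsilon, \tag{12}$$

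$$\frac1T\sum_{t<T}\mathbb E\|\boldsymbol z_t\|^2\le20(1+\nu)\|c\|^2\,\frac{\varepsilon}{\mu}. \tag{13}$$

Lemma 3 bounds the filtered signal by the residual, and Lemma 1 bounds the residual by the filtered signal. Together they give our main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold, $\mu L<2$ and $0<\eta\le1$. Run Algorithm 1 with a monotone filter and*

$$k\ge\frac{656\,\kappa\,\mu\Lambda}{\theta^2\eta},\qquad \varsigma^2=\frac{P\|c\|^2\varepsilon}{\mu k}. \tag{14}$$

*Then, for every $n$ and $P$:*

*P1. The error satisfies $\frac1T\sum_{t<T}\mathbb Ef(\boldsymbol w_t)-f^*\le(1+\sqrt\eta)^2\varepsilon$.*

*P2. Under Assumption 3, the distortion satisfies $\mathcal D\le\eta\varepsilon$.*

*P3. The protocol is unbiased.*

*P4. For homogeneous workers, its rate is $b=O(k)$ bits.*

*Remark 3.* Properties P1–P3 allow arbitrarily heterogeneous workers. If $\mathbb E\|\boldsymbol g_{p,t}\|^2\le G^2$ along the run, Cauchy–Schwarz gives $\mathbb E\|\boldsymbol z_{p,t}\|^2\le\|c\|^2TG^2$. Each integer then costs $O(\log(2+\mu TG^2/\varepsilon))$ bits in expectation.

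*Remark 4.* Consider linear models with features $\|\boldsymbol a\|\le1$, assuming that a minimizer exists.

- Logistic regression satisfies Assumptions 1 and 3 with $B=1$ and $L=\Lambda=1/4$. So $O(\log^2T/\eta)$ measurements reproduce SGD for every $\mu\le4$.
- For any convex 1-Lipschitz loss, such as the hinge loss, take $B=1$, $L=0$ and $\mu=\delta=R/\sqrt T$. Since $|x|\le\delta+x^2/(4\delta)$, Assumption 2 holds with $\boldsymbol A=\mathbb E\boldsymbol a\boldsymbol a^{\mathsf T}/(2\delta)$ and $\mu\Lambda=1/2$. So $O(\log^2T)$ measurements per iteration give error at most $8R/\sqrt T$.

## 6 Optimality and Discussions

**Bit Rate.** For $\boldsymbol A\succeq0$ with nonzero eigenvalues $\lambda_i$ and trace $\Lambda$, consider the homogeneous problem

$$f(\boldsymbol w)=\tfrac12\|\boldsymbol w\|_{\boldsymbol A}^2,\quad \boldsymbol w_0=\boldsymbol 0,\quad \boldsymbol g_{p,t}(\boldsymbol w)=\boldsymbol A\boldsymbol w+\boldsymbol\zeta_{p,t},\quad \boldsymbol\zeta_{p,t}\sim\mathcal N\big(\boldsymbol 0,\tfrac{PB}{\Lambda}\boldsymbol A\big). \tag{15}$$

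It satisfies Assumptions 1 and 3 with $L=\max_i\lambda_i$. The following bounds allow nonlinear and interactive protocols, even if every worker knows $\boldsymbol A$ and all of its own future mini-batches.

**Theorem 5.** *Suppose that a protocol of rate $b$ achieves $\mathcal D\le\eta\mu B$ on problem (15), where $0<\eta\le1$.*

*(a) If the protocol is unbiased, then for every spectrum,*

$$b\ge\frac{\mu\Lambda\,\ell^2}{63\,\eta},\qquad \ell=\sum_i\frac{\lambda_i}{\Lambda}\log_+\frac1{\mu\lambda_i/\eta+1/T}.$$

*(b) If $\eta\le1/50$ and $50\eta/T\le\mu\lambda_i<50\eta$ for all $i$, then $b\ge\mu\Lambda/(655\,\eta)$, whether or not the protocol is unbiased.*

The argument for (a) is a many-worker, finite-horizon relative of the rate-distortion bound for source-uncorrelated errors (Derpich, Østergaard, and Goodwin 2008).

**Corollary 6.** *Let $\eta\le1/2$, $R^2\le\mu^2TB$, $n\ge\mu T\Lambda/\eta$ and $\mu\Lambda\log^2T\ge\eta$. Consider all homogeneous problems satisfying Assumptions 1 and 3 with $L=1/\mu$. For every $P$, the least rate at which an unbiased protocol guarantees $\mathcal D\le\eta\varepsilon$ on this class is*

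$$\Theta\Big(\frac{\mu\Lambda\log^2T}{\eta}\Big)\ \text{ bits per worker and iteration.}$$

The condition on $R$ includes the standard step-size $\mu=R/\sqrt{BT}$.

**Worker Memory.** In a *streaming* protocol, a worker starts each iteration with a private memory string. It also receives, free of charge, any function of the earlier messages and the seed, such as the current model. It evaluates one SG, sends a message, and rewrites its memory. Let $M$ be the expected length of the prefix-free memory string, averaged over workers and iterations. Workspace within an iteration is not counted.

**Theorem 7.** *(a) For homogeneous workers in the setting of Theorem 4, a streaming version of Algorithm 1 satisfies P1–P3 with $b=O(k\log T)$ and $M=O(kT\log T)$.*

*(b) Let $1\le\lfloor\Lambda R^2/(40\varepsilon_0)\rfloor\le n$. Suppose that a $T$-iteration streaming protocol outputs $\widehat{\boldsymbol w}$ with $\mathbb Ef(\widehat{\boldsymbol w})-f^*\le\varepsilon_0$ on every homogeneous quadratic problem satisfying Assumptions 1 and 3 with $L=40\varepsilon_0/R^2$. Then*

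$$b+M\ge\frac{\Lambda BR^4}{18000\,T\,\varepsilon_0^3}.$$

Part (b) uses the Fisher information method of Barnes, Han, and Özgür (2020), and treats memory as communication as in Shamir (2014). Related dimension-dependent bounds for quantized gradient oracles are due to Mayekar and Tyagi (2020) and Kim (2026).

To compare the two parts, take $\mu=R/\sqrt{BT}\le 1/L$, constant $\eta$ and $\mu\Lambda\ge1$. Let $\varepsilon_0$ be a constant multiple of the SGD error $R\sqrt{B/T}$. For large $n$, part (b) reads $b+M=\Omega(\mu T\Lambda)$, while part (a) achieves $b=\tilde O(\mu\Lambda)$ and $M=\tilde O(\mu T\Lambda)$. Thus, up to logarithms, a worker operating at the optimal rate must remember as many bits as it sends during the whole run, and this amount suffices.

**Limitations.** Our results concern convex objectives, a constant step-size, and expectations averaged over time. They do not cover general deep networks, and they help only when $\mu\Lambda\log^2T\ll n$. The two runs are close in the sense of (2), and may be far apart in directions that the loss does not see. The low-memory version computes up to $T$ sketches per iteration, whereas the fast version in Remark 1 stores $O(\log T)$ vectors. Whether a biased protocol can remove the factor $\log^2T$ on the whole class remains open.

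## References

Abdi, A., and Fekri, F. 2020. Quantized compressive sampling of stochastic gradients for efficient communication in distributed deep learning. In *AAAI*.

Acharya, J.; De Sa, C.; Foster, D. J.; and Sridharan, K. 2019. Distributed learning with sublinear communication. In *ICML*.

Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; and Vojnovic, M. 2017. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NeurIPS*.

Barnes, L. P.; Han, Y.; and Özgür, A. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Chen, W.-N., et al. 2024. Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. *arXiv:2405.02341*.

Derpich, M. S.; Østergaard, J.; and Goodwin, G. C. 2008. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. In *Data Compression Conference*.

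Dvijotham, K.; McMahan, H. B.; Pillutla, K.; Steinke, T.; and Thakurta, A. 2024. Efficient and near-optimal noise generation for streaming differential privacy. In *FOCS*.

Fichtenberger, H.; Henzinger, M.; and Upadhyay, J. 2023. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*.

Gill, R. D., and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Gray, R. M., and Stockham, T. G. 1993. Dithered quantizers. *IEEE Transactions on Information Theory* 39(3):805–812.

Iosub, R., and Levy, K. Y. 2026. Do compress, feel uncompressed: Aggressive communication compression via double momentum. *arXiv:2612.32490*.

Jayant, N. S., and Noll, P. 1984. *Digital Coding of Waveforms*. Prentice-Hall.

Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*.

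Kim, M. 2026. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. *arXiv:2606.00703*.

Koloskova, A.; McKenna, R.; Charles, Z.; Rush, K.; and McMahan, H. B. 2023. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. In *NeurIPS*.

Li, B., et al. 2023. Contractive error feedback for gradient compression. *arXiv:2312.08538*.

Mayekar, P., and Tyagi, H. 2020. RATQ: A universal fixed-length quantizer for stochastic optimization. In *AISTATS*.

Shamir, O. 2014. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NeurIPS*.

Shrivastava, M.; Isik, B.; Li, Q.; Koyejo, S.; and Banerjee, A. 2024. Sketching for distributed deep learning: A sharper analysis. In *NeurIPS*.

Stich, S. U., and Karimireddy, S. P. 2020. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR* 21.

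Yue, P.; Zhao, H.; Fang, C.; He, D.; Wang, L.; Lin, Z.; and Zhu, S.-C. 2023. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. *arXiv:2309.13307*.

---

# Supplementary Document

## §1 Proof of Lemma 1

We use the basic property of subtractive dither (Gray and Stockham 1993): for every fixed $x$ and $u\sim\mathcal U(-\frac12,\frac12)$, the error $\lfloor x+u\rceil-u-x$ is $\mathcal U(-\frac12,\frac12)$. Hence

$$\boldsymbol e=(\boldsymbol\Phi^{\mathsf T}\boldsymbol\Phi-\boldsymbol I)\boldsymbol z+\varsigma\,\boldsymbol\Phi^{\mathsf T}\boldsymbol\epsilon,$$

where $\boldsymbol\epsilon$ is independent of $\boldsymbol\Phi$, has mean zero, and has covariance $\boldsymbol I/(12P)$.

Write $\boldsymbol\Phi^{\mathsf T}\boldsymbol\Phi=\frac1k\sum_l\boldsymbol a_l\boldsymbol a_l^{\mathsf T}$, where the $\boldsymbol a_l$ are the rows of $\boldsymbol H\operatorname{diag}(\boldsymbol r)$. Given $\boldsymbol r$, they are i.i.d. with $\mathbb E[\boldsymbol a_l\boldsymbol a_l^{\mathsf T}\mid\boldsymbol r]=\boldsymbol I$. So the vectors $(\boldsymbol a_l\boldsymbol a_l^{\mathsf T}-\boldsymbol I)\boldsymbol z$ are centered and uncorrelated. Each $\boldsymbol a_l$ is marginally a Rademacher vector, so each of these vectors has covariance

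$$\|\boldsymbol z\|^2\boldsymbol I+\boldsymbol z\boldsymbol z^{\mathsf T}-2\operatorname{diag}(z_i^2)\preceq2\|\boldsymbol z\|^2\boldsymbol I.$$

The quantization term is uncorrelated with them and has covariance $\varsigma^2\boldsymbol I/(12P)$. Adding the covariances gives (5). ∎

## §2 Proof of Lemma 2

Both sequences are nonnegative and nonincreasing.

(a) The numbers $\gamma_h=\binom{2h}h4^{-h}$ are the Taylor coefficients of $(1-x)^{-1/2}$, so $d=c$. Since $\gamma_h^2\le1/(\pi h)$ for $h\ge1$, we have $\|c\|^2\le1+(1+\log T)/\pi$.

(b) Summing geometric series gives

$$\|c\|^2\le\sum_{i,j}\frac{\sqrt{\beta_i\beta_j}}{\max(\beta_i,\beta_j)}=\sum_{i,j}2^{-|i-j|}\le3(K+1).$$

Put $u=1-x$. The untruncated sequence $c$ has generating function

$$C(x)=\sum_j\frac{\sqrt{\beta_j}}{\beta_j+(1-\beta_j)u}.$$

For $|x|<1$, every term has positive real part. Thus $1/(uC(x))$ is analytic in the unit disc, and its first $T$ coefficients are the $d_h$.

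Let $|x|=\varrho=1-1/T$, so that $|u|\ge1/T>4^{-K-1}$. If $|u|\le1$, choose $j$ with $\beta_j/4<|u|\le\beta_j$. The $j$-th term has real part at least $\beta_j^{3/2}/(2\beta_j)^2\ge1/(8\sqrt{|u|})$. If $|u|>1$, the term $j=0$ equals $1$ and gives the same bound. Therefore $|uC(x)|^{-2}\le64/|1-x|$ on this circle. By Parseval's identity,

$$\sum_{h<T}d_h^2\varrho^{2h}\le64\sum_{h\ge0}\gamma_h^2\varrho^{2h}\le64\Big(1+\frac{\log T}{\pi}\Big).$$

Since $\varrho^{2h}\ge e^{-2}$ for $h<T$, we get $\|d\|^2=O(\log T)$. ∎

## §3 Proof of Lemma 3

By (8), $\|\nabla f\|^2\le B+L\Psi$, which implies $\Psi(\boldsymbol w)\le C(1+\|\boldsymbol w\|^2)$ for some finite $C$. Induction on $t$, using Lemma 1, shows that all second moments below are finite. Define

$$S=\sum_{t<T}\mathbb E[\delta+\Psi(\boldsymbol w_t)],\qquad V=\sum_{t<T}\mathbb E\|\boldsymbol g_t\|^2,\qquad X=\sqrt{2SN}.$$

From (8), (11) and $\theta\le2$,

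$$\mu V\le\mu TB+2S,\qquad R^2/\mu+\mu TB\le2T\varepsilon. \tag{S1}$$

**Step 1: gradients against the residual.** For $\alpha>0$, convexity gives

$$f(\boldsymbol w^*+\boldsymbol v/\alpha)\ge f^*-\Psi(\boldsymbol w)+\langle\nabla f(\boldsymbol w),\boldsymbol v\rangle/\alpha.$$

With (9), this yields $\langle\nabla f(\boldsymbol w),\boldsymbol v\rangle\le\alpha(\delta+\Psi(\boldsymbol w))+\|\boldsymbol v\|_{\boldsymbol A}^2/(2\alpha)$. Optimizing over $\alpha$, for both $\boldsymbol v$ and $-\boldsymbol v$, gives

$$|\langle\nabla f(\boldsymbol w),\boldsymbol v\rangle|\le\sqrt{2(\delta+\Psi(\boldsymbol w))}\,\|\boldsymbol v\|_{\boldsymbol A}.$$

By Cauchy–Schwarz, for every $h\ge0$,

$$\sum_{t=h}^{T-1}\mathbb E\,|\langle\nabla f(\boldsymbol w_t),\boldsymbol\rho_{t-h}\rangle|\le X. \tag{S2}$$

**Step 2: the error.** Since $\boldsymbol x_{t+1}=\boldsymbol x_t-\mu\boldsymbol g_t$ and $\boldsymbol x_t=\boldsymbol w_t-\boldsymbol\rho_t$, (8) gives

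$$\mathbb E\|\boldsymbol x_{t+1}-\boldsymbol w^*\|^2\le\mathbb E\|\boldsymbol x_t-\boldsymbol w^*\|^2-\mu\theta\,\mathbb E\Psi(\boldsymbol w_t)+\mu^2B+2\mu\,\mathbb E\langle\nabla f(\boldsymbol w_t),\boldsymbol\rho_t\rangle.$$

Summing and using (S2), we obtain for every $h\le T$

$$\mathbb E\|\boldsymbol x_h-\boldsymbol w^*\|^2+\mu\theta\sum_{t<h}\mathbb E\Psi(\boldsymbol w_t)\le R^2+\mu^2TB+2\mu X. \tag{S3}$$

For $h=T$ this implies $S\le T\varepsilon+2X/\theta=T\varepsilon+\sqrt{S\nu T\varepsilon}$. Hence

$$S\le(1+\sqrt\nu)^2T\varepsilon,\qquad X\le\sqrt\nu(1+\sqrt\nu)T\varepsilon. \tag{S4}$$

This proves (12).

**Step 3: correlation with past gradients.** Set $\boldsymbol x_s=\boldsymbol x_0$ for $s<0$. For $1\le h<T$, let

$$\Gamma_h=\sum_{t<T}\mathbb E\langle\boldsymbol g_t,\boldsymbol x_{t-h}-\boldsymbol x_t\rangle.$$

The terms with $t<h$ contribute

$$\mu\sum_{s<t<h}\mathbb E\langle\boldsymbol g_t,\boldsymbol g_s\rangle\le\frac{\mathbb E\|\boldsymbol x_h-\boldsymbol x_0\|^2}{2\mu}\le\frac{R^2+\mathbb E\|\boldsymbol x_h-\boldsymbol w^*\|^2}{\mu}\le\frac{2R^2}{\mu}+\mu TB+2X,$$

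where the last step is (S3).

For $t\ge h$, conditioning on the past replaces $\boldsymbol g_t$ by $\nabla f(\boldsymbol w_t)$. Convexity then gives

$$\langle\nabla f(\boldsymbol w_t),\boldsymbol x_{t-h}-\boldsymbol x_t\rangle\le f(\boldsymbol w_{t-h})-f(\boldsymbol w_t)+\langle\nabla f(\boldsymbol w_t),\boldsymbol\rho_t-\boldsymbol\rho_{t-h}\rangle.$$

Because $f(\boldsymbol w_{t-h})-f(\boldsymbol w_t)\le\Psi(\boldsymbol w_{t-h})$, these terms contribute at most $S+2X$ by (S2). Thus, uniformly in $h$,

$$\Gamma_h\le\Gamma:=2R^2/\mu+\mu TB+S+4X. \tag{S5}$$

**Step 4: the filtered energy.** Extend $c$ and $(\boldsymbol g_t)$ by zero outside $\{0,\dots,T-1\}$, and let $a_h=\sum_ic_ic_{i+h}$. Since $c$ is monotone, $\|c\|^2=a_0\ge a_1\ge\dots\ge a_T=0$. The energy of the first $T$ outputs is at most that of the full convolution, so

$$\sum_{t<T}\|\boldsymbol z_t\|^2\le a_0\sum_t\|\boldsymbol g_t\|^2+2\sum_t\Big\langle\boldsymbol g_t,\sum_{h\ge1}a_h\boldsymbol g_{t-h}\Big\rangle.$$

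Summation by parts gives

$$\mu\sum_{h\ge1}a_h\boldsymbol g_{t-h}=\sum_{h=1}^{T-1}(a_h-a_{h+1})(\boldsymbol x_{t-h}-\boldsymbol x_t).$$

The weights $a_h-a_{h+1}$ are nonnegative and sum to at most $\|c\|^2$. Using (S5), (S1) and (S4),

$$\begin{aligned}\frac{\mu}{\|c\|^2}\sum_{t<T}\mathbb E\|\boldsymbol z_t\|^2&\le\mu V+2\Gamma\le4R^2/\mu+3\mu TB+4S+8X\\&\le(12+16\sqrt\nu+12\nu)T\varepsilon\le20(1+\nu)T\varepsilon.\end{aligned}$$

This proves (13). ∎

## §4 Proof of Theorem 4

**P1.** By Lemma 1, the errors $\boldsymbol e_t$ are martingale differences, so cross terms vanish in $\mathbb E\|\boldsymbol\rho_t\|_{\boldsymbol A}^2$. From (7), (5), (13) and (14),

$$N\le\mu^2\|d\|^2\Lambda\sum_{t<T}\Big(\frac{2\,\mathbb E\|\boldsymbol z_t\|^2}{k}+\frac{\varsigma^2}{12P}\Big)\le41(1+\nu)\frac{\kappa\mu\Lambda}{k}\,T\varepsilon.$$

Therefore $\nu\le328(1+\nu)\kappa\mu\Lambda/(\theta^2k)\le\eta(1+\nu)/2$. Since $\nu$ is finite and $\eta\le1$, it follows that $\nu\le\eta$. Now (12) gives P1.

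**P2.** Let $\Delta_t=\langle\nabla f(\boldsymbol w_t)-\nabla f(\boldsymbol y_t),\boldsymbol w_t-\boldsymbol y_t\rangle$. The gradient difference equals $\bar{\boldsymbol A}(\boldsymbol w_t-\boldsymbol y_t)$ for an averaged Hessian $0\preceq\bar{\boldsymbol A}\preceq\boldsymbol A$. Hence

$$\langle\nabla f(\boldsymbol w_t)-\nabla f(\boldsymbol y_t),\boldsymbol\rho_t\rangle\le\sqrt{\Delta_t}\,\|\boldsymbol\rho_t\|_{\boldsymbol A}.$$

The two runs use the same mini-batch, so (10) gives

$$\mathbb E\|\boldsymbol x_{t+1}-\boldsymbol y_{t+1}\|^2\le\mathbb E\|\boldsymbol x_t-\boldsymbol y_t\|^2-\mu\theta\,\mathbb E\Delta_t+2\mu\,\mathbb E\big[\sqrt{\Delta_t}\,\|\boldsymbol\rho_t\|_{\boldsymbol A}\big].$$

Summing from $\boldsymbol x_0=\boldsymbol y_0$ yields $\theta T\mathcal D\le2\sqrt{T\mathcal DN}$. Thus $\mathcal D\le4N/(\theta^2T)=\nu\varepsilon/2\le\eta\varepsilon$.

**P3.** Condition on all mini-batches. Each $\boldsymbol e_t$ still has mean zero, so $\boldsymbol w_t$ and $\boldsymbol x_t$ have the same conditional mean. When the SG maps are affine, this mean obeys recursion (1), and therefore equals $\boldsymbol y_t$.

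**P4.** For homogeneous workers, $\boldsymbol g_{p,t}-\boldsymbol g_t$ is a martingale difference with second moment at most $P\,\mathbb E\|\boldsymbol g_t\|^2$. Since $\nu\le1$, (S1) and (S4) give $\mu V\le10T\varepsilon$. Consequently,

$$\sum_t\mathbb E\|\boldsymbol z_{p,t}\|^2\le2\sum_t\mathbb E\|\boldsymbol z_t\|^2+2P\|c\|^2V\le\frac{100P\|c\|^2T\varepsilon}{\mu}=100\,kT\varsigma^2.$$

Also $\mathbb E\|\boldsymbol\Phi_t\boldsymbol z_{p,t}\|^2=\mathbb E\|\boldsymbol z_{p,t}\|^2$. So the $kT$ integers sent by a worker have average second moment $O(1)$. A prefix-free code that spends $O(1+\log(1+|q|))$ bits on the integer $q$ gives $b=O(k)$. ∎

## §5 Proofs of Theorem 5 and Corollary 6

**Step 1: diagonalizing the baseline.** Let $\tau_i=\mu\lambda_iT$ and $\tau=\sum_i\tau_i=\mu T\Lambda$. Let $\boldsymbol S$ be the lower shift matrix of size $T-1$. Along the $i$-th eigenvector of $\boldsymbol A$, the path $(y_1,\dots,y_{T-1})$ is obtained by applying $-\mu(\boldsymbol I-(1-\mu\lambda_i)\boldsymbol S)^{-1}$ to the averaged noise.

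The singular values of $\boldsymbol I-\boldsymbol S$ are $2\sin\frac{(2j-1)\pi}{2(2T-1)}\le\pi j/T$, for $1\le j<T$. By Weyl's inequality, those of $\boldsymbol I-(1-\mu\lambda_i)\boldsymbol S$, in increasing order, satisfy $s_{ij}\le(\pi j+\tau_i)/T$. In the corresponding orthonormal basis, the baseline path has coordinates

$$Y_{ij}=\frac{\sigma_{ij}}{\sqrt P}\sum_p\xi_{pij},\qquad \sigma_{ij}^2=\frac{\mu^2B\lambda_i}{\Lambda s_{ij}^2}.$$

The $\xi_{pij}$ are independent standard Gaussians, and $\xi_{pij}$ is a function of the data of worker $p$.

Let $W_{ij}$ be the same coordinates of the path $(\boldsymbol w_t)$, and put

$$h_{ij}=\frac{\mathbb E(W_{ij}-Y_{ij})^2}{\sigma_{ij}^2},\qquad \omega_{ij}=\frac{\tau_i}{\pi j+\tau_i}.$$

Then $\mathcal D=\frac1T\sum\lambda_i\sigma_{ij}^2h_{ij}\ge\frac{\mu B}{\tau}\sum\omega_{ij}^2h_{ij}$. The hypothesis therefore implies

$$\sum_{i,j}\omega_{ij}^2h_{ij}\le\eta\tau. \tag{S6}$$

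**Step 2: the information constraint.** Include any private randomness in the seed, and let $\mathcal M$ consist of the seed and all messages. For a fixed seed, the set of inputs producing a given transcript is a product of sets, one per worker. So the workers' data remain independent given $\mathcal M$.

Put $m_{pij}=\mathbb E[\xi_{pij}\mid\mathcal M]$ and $\alpha_{ij}=\frac1P\sum_p\mathbb E\,m_{pij}^2$. For $p\ne p'$, conditional independence gives $\mathbb E\,m_{pij}m_{p'ij}=\mathbb E\,\xi_{pij}\xi_{p'ij}=0$. Hence

$$\mathbb E\big(\mathbb E[Y_{ij}\mid\mathcal M]\big)^2=\sigma_{ij}^2\alpha_{ij}. \tag{S7}$$

The expected transcript length bounds the mutual information. Using independence of the $\xi_{pij}$ and the maximum-entropy property of the Gaussian,

$$PTb\ge I(\xi;\mathcal M)\ge\sum_{p,i,j}I(\xi_{pij};\mathcal M)\ge\sum_{p,i,j}\frac12\log\frac1{1-\mathbb E\,m_{pij}^2}.$$

Since $-\log(1-x)\ge x$, we obtain

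$$\sum_{i,j}\alpha_{ij}\le2Tb. \tag{S8}$$

**Step 3: unbiased protocols.** Unbiasedness gives $\mathbb E\,W_{ij}Y_{ij}=\sigma_{ij}^2$. Because $W_{ij}$ is a function of $\mathcal M$, (S7) and Cauchy–Schwarz imply $\alpha_{ij}>0$ and $\mathbb E\,W_{ij}^2\ge\sigma_{ij}^2/\alpha_{ij}$. Thus $h_{ij}\ge1/\alpha_{ij}-1$.

Restrict all sums to $J_i\le j<T$, where $J_i=\lceil\tau_i/\eta\rceil$. In this range $\tau_i/(5j)\le\omega_{ij}\le\tau_i/(\pi j)$, so

$$\sum\omega_{ij}^2\le\sum_i\frac{2\tau_i^2}{\pi^2J_i}\le\frac{\eta\tau}4,\qquad \sum\omega_{ij}\ge\frac15\sum_i\tau_i\log_+\frac T{J_i}\ge\frac{\tau\ell}5.$$

By Cauchy–Schwarz, (S6) and (S8),

$$\frac{\tau^2\ell^2}{25}\le\Big(\sum\alpha_{ij}\Big)\Big(\sum\frac{\omega_{ij}^2}{\alpha_{ij}}\Big)\le2Tb\cdot\frac54\eta\tau.$$

Substituting $\tau=\mu T\Lambda$ proves (a).

**Step 4: arbitrary protocols.** The conditional mean minimizes squared error, so (S7) gives $h_{ij}\ge1-\alpha_{ij}$. Now restrict the sums to $j\le J_i'=\lfloor\tau_i/(50\eta)\rfloor$. The hypotheses of (b) give $\tau_i/(100\eta)\le J_i'<T$, and $\omega_{ij}\ge50\eta/(\pi+1)\ge12\eta$ in this range. By (S6), $\sum(1-\alpha_{ij})\le\tau/(144\eta)$. With (S8),

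$$2Tb\ge\frac\tau\eta\Big(\frac1{100}-\frac1{144}\Big),$$

which proves (b). ∎

**Proof of Corollary 6.** Here $\theta=1$. The upper bound follows from Theorem 4 and Lemma 2, and the condition $\mu\Lambda\log^2T\ge\eta$ absorbs the rounding of $k$.

For the lower bound, take $\boldsymbol A=(\Lambda/n)\boldsymbol I$ in (15). Then $\mu\lambda_i\le\eta/T$, so this problem belongs to the class. Since $\varepsilon\le2\mu B$, Theorem 5(a) applies with $2\eta$ in place of $\eta$, and $\ell\ge\log(T/2)\ge\frac12\log T$. ∎

## §6 Proof of Theorem 7

**(a)** The worker stores its future measurements instead of its past gradients. For each remaining iteration $t'$, it keeps an accumulator in $\mathbb Z^k$. Let $\varsigma'=\varsigma/\sqrt T$. At iteration $t$, for every $t'\ge t$, it adds

$$\big\lfloor c_{t'-t}\boldsymbol\Phi_{t'}\boldsymbol g_{p,t}/\varsigma'+\boldsymbol u_{p,t,t'}\big\rceil$$

to accumulator $t'$, using a fresh dither. It then sends accumulator $t$. The server subtracts the known dithers and multiplies by $\varsigma'$.

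Each quantization error is uniform given all mini-batches, all matrices $\boldsymbol\Phi_s$ and all earlier errors. So the errors are i.i.d. and independent of the mini-batches and matrices. The server therefore obtains $\boldsymbol\Phi_t\boldsymbol z_{p,t}$ plus independent centered noise of variance at most $T\varsigma'^2/12=\varsigma^2/12$ per coordinate. The model $\boldsymbol w_t$ does not depend on the matrices or errors attached to accumulators $t'\ge t$. Thus (5) still holds conditionally at every iteration, and the proofs of P1–P3 are unchanged.

For homogeneous workers, $\mathbb E\|\boldsymbol g_{p,s}\|^2\le P\,\mathbb E\|\boldsymbol g_s\|^2$. By Cauchy–Schwarz, every partial sum satisfies

$$\mathbb E\Big\|\sum_{s\le t}c_{t'-s}\boldsymbol g_{p,s}\Big\|^2\le\|c\|^2PV\le10kT^2\varsigma'^2.$$

This partial sum is independent of $\boldsymbol\Phi_{t'}$. Dithers and rounding change an accumulator entry by at most $T$. Every stored integer therefore has second moment $O(T^2)$ and needs $O(\log T)$ bits in expectation. At most $kT$ integers are stored, and $k$ are sent per iteration.

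**(b)** Let $\lambda=40\varepsilon_0/R^2$ and $D=\lfloor\Lambda/\lambda\rfloor$. Let $\boldsymbol\Pi$ project onto the first $D$ coordinates, and take $\boldsymbol w_0=\boldsymbol 0$. For $\boldsymbol w^*$ in the cube $[-R/\sqrt D,R/\sqrt D]^D$ of that subspace, set

$$f(\boldsymbol w)=\tfrac\lambda2\|\boldsymbol\Pi\boldsymbol w-\boldsymbol w^*\|^2,\qquad \boldsymbol g_{p,t}(\boldsymbol w)=\nabla f(\boldsymbol w)+\boldsymbol\zeta_{p,t},\qquad \boldsymbol\zeta_{p,t}\sim\mathcal N\big(\boldsymbol 0,\tfrac{PB}D\boldsymbol\Pi\big).$$

Assumptions 1 and 3 hold with $\boldsymbol A=\lambda\boldsymbol\Pi$ and $L=\lambda$. Evaluating one SG at a known point is equivalent to observing $\boldsymbol w^*+s\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^D$ and $s^2=PB/(D\lambda^2)$.

Publish all memory strings along with the messages. Given the seed and the earlier record, the string $U$ produced by a worker in one iteration, consisting of its message and new memory, is a function of one such observation. Its score with respect to $\boldsymbol w^*$ is $\mathbb E[\boldsymbol\xi\mid U]/s$.

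For any event $E$ and vector $\boldsymbol v$, Jensen's inequality gives $\langle\boldsymbol v,\mathbb E[\boldsymbol\xi\mid E]\rangle\le\|\boldsymbol v\|^2/2+\log(1/\Pr E)$. Taking $\boldsymbol v=\mathbb E[\boldsymbol\xi\mid E]$ shows that $\|\mathbb E[\boldsymbol\xi\mid E]\|^2\le2\log(1/\Pr E)$. Hence the trace of the conditional Fisher information of $U$ is at most $2/s^2$ times its entropy. That entropy is at most $\log 2$ times its expected length.

Scores of successive strings are martingale differences. So the expected trace $\mathcal I$ of the Fisher information of the whole record satisfies

$$\mathcal I\le\frac{2\log2\cdot PT(b+M)}{s^2}=\frac{2\log2\cdot T(b+M)D\lambda^2}{B}.$$

Give each coordinate of $\boldsymbol w^*$ the prior density proportional to $\cos^2(\pi x\sqrt D/(2R))$, whose Fisher information is $\pi^2D/R^2$. The van Trees inequality (Gill and Levit 1995) states that

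$$\mathbb E\|\boldsymbol\Pi\widehat{\boldsymbol w}-\boldsymbol w^*\|^2\ge\frac{D^2}{\mathcal I+\pi^2D^2/R^2}.$$

The left side is at most $2\varepsilon_0/\lambda=R^2/20$, so $\mathcal I\ge10D^2/R^2$. Combining the two bounds on $\mathcal I$ gives

$$b+M\ge\frac{DBR^2}{222\,T\varepsilon_0^2}.$$

The claim follows from $D\ge\Lambda R^2/(80\varepsilon_0)$. ∎
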